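\documentclass[aps,prx,twocolumn,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newcommand{\bra}[1]{\langle {#1} |}
\newcommand{\ket}[1]{| {#1} \rangle}
\newcommand{\ip}[2]{\langle {#1} | {#2} \rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The parity of independently prepared product states as a counterexample to an XOR lemma for LOCC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose a bit is encoded in two orthogonal bipartite states that cannot be told apart perfectly by local operations and classical communication (LOCC). According to a conjecture of Mele and Lami, the parity of $N$ independently encoded bits then becomes hidden from LOCC as $N\to\infty$. We refute this conjecture without using entanglement. We give two orthogonal separable states on $\mathbb{C}^4\otimes\mathbb{C}^4$, each a mixture of four pure product states, whose discrimination error is bounded away from zero for LOCC and even for separable measurements. Nevertheless, for every $N$, an LOCC protocol with two messages finds the parity with probability $3/4$, and one ebit in total raises this probability to $1$. In the opposite direction, we prove that the parity is exponentially well hidden for every pair of orthogonal separable states whose sum has full rank and which no measurement with positive partial transpose distinguishes perfectly. It follows that the parity does become hidden for all separable two-qubit pairs that LOCC cannot distinguish perfectly.
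\end{abstract}

\maketitle

\section{Introduction}
Two parties restricted to {\it local operations and classical communication} (LOCC) may fail to distinguish orthogonal states even when none of the states is entangled \cite{Bennett}. In the extreme form of this restriction, called {\it quantum data hiding}, they learn almost nothing about the state \cite{TDL,DLT,EW}. A basic question is whether every small failure of LOCC can be amplified into an almost complete one.

The standard amplifier is the parity. One encodes $N$ random bits independently and takes their XOR as the secret. For computational hardness, Yao's XOR lemma shows that this method works \cite{Yao}. For LOCC, it underlies the original hiding scheme built from Bell states \cite{DLT}, and it has been applied to particular orthogonal separable states by Ha and Kim \cite{HK1,HK2} and by Mele and Lami \cite{ML}. The latter authors also proposed a general conjecture (Conjecture 4 of \cite{ML}). It implies that the parity construction yields data hiding from any orthogonal pair that LOCC cannot distinguish perfectly, and they point to separable pairs as its application.

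The closest earlier result on the failure of amplification is due to Akibue and Kato \cite{AK}. Addressing a question about parallel repetition with communicating provers \cite{BHP}, they exhibited ensembles of Bell states for which one sample cannot be identified perfectly, while $N$ independent samples can all be identified with probability tending to $1$. Their ensembles are entangled on average. If entanglement is allowed, the same kind of effect easily defeats the parity construction. Take any orthogonal pair that LOCC cannot distinguish perfectly and, with probability $1/2$ and with notice to both parties, append enough entanglement for three teleportations. One sample remains imperfectly distinguishable, but a long sequence can be teleported to one party with high probability.

Separable states offer no resource that can be pooled in this way. The parties can prepare any number of samples by themselves, so the other samples never improve their chance of guessing a given bit. One would therefore expect the errors on different bits to accumulate.

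In this paper, we show that they need not accumulate. We construct two orthogonal separable states that no separable measurement distinguishes perfectly, although LOCC finds the parity of $N$ encoded bits with probability $3/4$ for every $N$. Each sample is converted into two phase rotations, one on a qubit of each party. The parties need not learn either angle, but the sum of the angles equals $\pi$ times the encoded bit. The conversion is exact, so the limitation of LOCC is met only once, when the two qubits are finally measured.

We also prove a positive result. For orthogonal states with positive partial transpose (PPT), we give a single-copy condition under which the parity is exponentially well hidden. If the sum of the two states has full rank, the condition says precisely that no PPT measurement distinguishes them perfectly. This establishes the expected amplification for separable states of two qubits.

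Several ingredients of the counterexample have precedents. The orthogonality pattern that conceals our basis label comes from a two-qubit example in \cite{Bennett}; see also \cite{Koashi}. Alice's operation is the probabilistic programmable phase gate of \cite{VMC}. Ballester, Wehner and Winter noticed that a parity can sometimes be measured before the encoding basis is announced \cite{BWW}. Entanglement that survives a discrimination protocol appears in \cite{YDY}. The new ingredient is an exact phase gate on Bob's side, programmed by a label that the parties cannot measure reliably.

Section II fixes the notation and defines the states. Section III proves that one sample cannot be identified perfectly, and Section IV gives the measurement of the parity. Section V draws the consequences for data hiding. Section VI contains the positive result, and Section VII concludes.

\section{Definitions and notations}
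Let $\sigma_0,\sigma_1$ be states on $\mathcal{A}\otimes\mathcal{B}$, where the finite-dimensional systems $\mathcal{A}$ and $\mathcal{B}$ belong to Alice and Bob. A measurement $\{M_0,M_1\}$ is in the class SEP if both operators are sums of tensor products of positive semidefinite operators. It is in the class PPT if both partial transposes $M_s^\Gamma$ are positive semidefinite. The class LOCC allows any finite number of rounds. We have ${\rm LOCC}\subseteq{\rm SEP}\subseteq{\rm PPT}$, and the last two sets are compact.

A referee draws uniform independent bits $s_1,\dots,s_N$ and distributes $\sigma_{s_1}\otimes\cdots\otimes\sigma_{s_N}$. The parties guess $s_1\oplus\cdots\oplus s_N$, and each may act jointly on all of his or her subsystems. With $\Delta=(\sigma_0-\sigma_1)/2$, the optimal success probability in a class $\mathcal{M}$ is $(1+b_N^{\mathcal{M}})/2$, where the {\it bias} is
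\begin{equation}
 b_N^{\mathcal{M}}=\sup_{\{M_0,M_1\}\in\mathcal{M}}\tr\left[(M_0-M_1)\Delta^{\otimes N}\right].
\end{equation}
The supremum also covers limits of LOCC protocols. The assertion that the parity construction always produces data hiding, which we call the {\it XOR lemma for LOCC}, reads
\begin{equation}
\label{eq:conj}
 b_1^{\rm LOCC}<1\ \Longrightarrow\ \lim_{N\to\infty}b_N^{\rm LOCC}=0.
\end{equation}
If $\sigma_0$ and $\sigma_1$ are separable, the parties can prepare an additional sample with a known random label. Hence, in each of the three classes,
\begin{equation}
\label{eq:mono}
 b_{N+1}^{\mathcal{M}}\leq b_N^{\mathcal{M}}.
\end{equation}

We now define the states used in Sections III to V. They are indexed by three bits $s,t,u$, of which $s$ is the encoded bit. We write $\bar t=t\oplus1$, and we denote the Pauli operators by $X,Y,Z$ and the Hadamard gate by $H$. Alice holds two qubits in the state
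\begin{equation}
 \ket{\alpha_{stu}}=\frac{\ket{0}+(-1)^si^t\ket{1}}{\sqrt2}\otimes H^u\ket{t}.
\end{equation}
Thus her first qubit stores $s$ in a basis selected by $t$, and her second qubit stores $t$ in a basis selected by $u$.

Bob's space has the orthonormal basis $\ket0,\dots,\ket3$. Put $\theta=\pi/8$ and $w=\sqrt2-1$, and let
\begin{align}
 \ket{\gamma_{00}}&=\ket0, & \ket{\gamma_{01}}&=\cos\theta\ket0+\sin\theta\ket1,\nonumber\\
 \ket{\gamma_{11}}&=\ket1, & \ket{\gamma_{10}}&=\sin\theta\ket0-\cos\theta\ket1.
\end{align}
Bob's state is the unit vector
\begin{equation}
\label{eq:beta}
 \ket{\beta_{tu}}=\sqrt{1-w}\,e^{2i\theta t}\ket{\gamma_{tu}}+\sqrt{w}\,e^{-i\theta t}\ket{2+u}.
\end{equation}
The two separable states are
\begin{equation}
\label{eq:sigma}
 \sigma_s=\frac14\sum_{t,u}\ket{\alpha_{stu}}\bra{\alpha_{stu}}\otimes\ket{\beta_{tu}}\bra{\beta_{tu}}.
\end{equation}

\begin{lemma}
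\label{lemma:gram}
Let $c=1/\sqrt{2+\sqrt2}$. For all $t$ and $u$,
\begin{equation}
\label{eq:gram}
\begin{gathered}
 \ip{\beta_{tu}}{\beta_{t\bar u}}=(-1)^tc,\qquad
 \ip{\beta_{tu}}{\beta_{\bar tu}}=c,\\
 \ip{\beta_{tu}}{\beta_{\bar t\bar u}}=0.
\end{gathered}
\end{equation}
Moreover, $\sigma_0$ and $\sigma_1$ are orthogonal.
\end{lemma}

\begin{proof}
We have $(1-w)\cos\theta=c$, because
\[
 (2-\sqrt2)^2\,\frac{2+\sqrt2}{4}=\frac{1}{2+\sqrt2}.
\]
When the values of $u$ differ, only the first term of Eq.~\eqref{eq:beta} contributes to the inner product. This gives the first and third identities. Since $1-w=\sqrt2\,w$,
\begin{align}
 \ip{\beta_{0u}}{\beta_{1u}}&=(1-w)e^{i\pi/4}\sin\theta+we^{-i\theta}\nonumber\\
 &=w(\sin\theta+\cos\theta)=\sqrt2\,w\cos\theta=c,
\end{align}
which gives the second.

Now compare the product states with indices $(0,t,u)$ and $(1,t',u')$. If $t=t'$, they are orthogonal on Alice's first qubit. If $t\neq t'$ and $u=u'$, they are orthogonal on her second qubit. In the remaining case they are orthogonal on Bob's system.
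\end{proof}

\section{Upper bound of separable measurements}
We show that the overlap $c$ is too large for a separable measurement to be free of error. For a vector $g=(g_{tu})\in\mathbb{C}^4$, define
\begin{align}
 S(g)&=\re\left(g_{00}^*g_{01}-g_{10}^*g_{11}+g_{00}^*g_{10}+g_{01}^*g_{11}\right),\\
 C(g)&=2\re\left(g_{01}^*g_{10}+g_{00}^*g_{11}\right).
\end{align}
The signs in $S$ are those of the nonzero overlaps in Eq.~\eqref{eq:gram}, and $C$ contains the two pairs with zero overlap. On Alice's system, let
\begin{equation}
 J=\frac{\sqrt3}{2}\,\mathbb{I}\otimes(X+Z).
\end{equation}
The following elementary inequality is proved in Appendix \ref{app:ineq}.

\begin{lemma}
\label{lemma:ineq}
Fix a bit $s$ and a vector $g\in\mathbb{C}^4$. Let $\ket{x}\in\mathcal{A}$ be a unit vector that is orthogonal to $\ket{\alpha_{\bar stu}}$ whenever $g_{tu}\neq0$. Then
\begin{equation}
\label{eq:ineq}
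 \sqrt{2+\sqrt3}\;S(g)\leq\|g\|^2+\bra{x}J\ket{x}\,C(g).
\end{equation}
\end{lemma}

\begin{theorem}
\label{thm:upper}
For the states in Eq.~\eqref{eq:sigma}, $b_1^{\rm LOCC}\leq b_1^{\rm SEP}<1$.
\end{theorem}

\begin{proof}
Suppose $b_1^{\rm SEP}=1$. By compactness, some separable measurement makes no error. Refine it into finitely many product operators,
\begin{equation}
\label{eq:complete}
 \sum_k\ket{x_k}\bra{x_k}\otimes\ket{f_k}\bra{f_k}=\mathbb{I},
\end{equation}
where $\ket{x_k}$ is a unit vector and outcome $k$ leads to the guess $s(k)$. Put $g^k_{tu}=\ip{f_k}{\beta_{tu}}$. The absence of errors means that $s(k)$, $g^k$ and $\ket{x_k}$ satisfy the hypothesis of Lemma \ref{lemma:ineq}.

Taking matrix elements of Eq.~\eqref{eq:complete} between Bob's states gives
\begin{equation}
\label{eq:blocks}
 \sum_k (g^k_{tu})^*g^k_{t'u'}\ket{x_k}\bra{x_k}=\ip{\beta_{tu}}{\beta_{t'u'}}\,\mathbb{I}_{\mathcal{A}}.
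\end{equation}
Since $\dim\mathcal{A}=4$, the trace of this identity and Lemma \ref{lemma:gram} yield
\begin{equation}
 \sum_k\|g^k\|^2=16,\qquad\sum_kS(g^k)=16c.
\end{equation}
For $(t',u')=(\bar t,\bar u)$, the right-hand side of Eq.~\eqref{eq:blocks} is the zero operator. Multiplying by $J$ and taking the trace, we obtain
\begin{equation}
 \sum_k\bra{x_k}J\ket{x_k}\,C(g^k)=0.
\end{equation}
The sum of Eq.~\eqref{eq:ineq} over $k$ therefore gives $c\sqrt{2+\sqrt3}\leq1$. This contradicts $c=1/\sqrt{2+\sqrt2}$.
\end{proof}

\section{Construction of an LOCC measurement}
Each party keeps one memory qubit throughout the protocol. Let $R(\varphi)=\ket0\bra0+e^{i\varphi}\ket1\bra1$.

All inner products in Eq.~\eqref{eq:gram} are real. Hence the vectors $\ket{\beta_{tu}}$ and their complex conjugates $\ket{\beta_{tu}^*}$ have the same Gram matrix, and there is a unitary operator $V$ on $\mathcal{B}$ such that
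\begin{equation}
 V\ket{\beta_{tu}}=\ket{\beta^*_{tu}}\quad\text{for all }t,u.
\end{equation}
One sample is processed in three steps:
\begin{enumerate}
 \item Alice applies a CNOT gate from her memory to her first qubit and measures that qubit in the standard basis. She sends the outcome $y$ to Bob.

 \item Bob applies $V$ to $\mathcal{B}$, controlled on his memory being in the state $\ket{\bar y}$. He then measures $\mathcal{B}$ with the three projectors
 \[
  P=\ket0\bra0+\ket1\bra1,\qquad \ket2\bra2,\qquad \ket3\bra3,
 \]
 and sends the outcome to Alice.

 \item If the outcome is $P$, Alice does nothing. If it is $\ket{2+u}$, she measures her second qubit in the basis $\{H^u\ket0,H^u\ket1\}$, which reveals $t$. She then applies $R(-3\pi\varepsilon t/4)$ to her memory, where $\varepsilon=(-1)^y$.
\end{enumerate}

\begin{lemma}
\label{lemma:phase}
Let the sample be $\ket{\alpha_{stu}}\ket{\beta_{tu}}$. For every sequence of outcomes of nonzero probability, the remainder of the sample ends in a product with the memories. The operator applied to the memories is proportional to $R(\varphi_A)\otimes R(\varphi_B)$, where
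\begin{equation}
\label{eq:phase}
 \varphi_A+\varphi_B\equiv\pi s\pmod{2\pi}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=(-1)^si^t$. Step 1 applies ${\rm diag}(1,\mu)/\sqrt2$ to Alice's memory if $y=0$, and ${\rm diag}(\mu,1)/\sqrt2$ if $y=1$. In both cases the operator is proportional to
\begin{equation}
\label{eq:alice}
 R\left(\pi s+\varepsilon\pi t/2\right).
\end{equation}

After the controlled gate in step 2, Bob's system is in the state $\ket{\beta_{tu}}$ if his memory is $\ket y$, and in $\ket{\beta_{tu}^*}$ if it is $\ket{\bar y}$. Suppose he obtains $P$. Since $\ket{\gamma_{tu}}$ is real, both branches leave his system in this same state, with amplitudes $\sqrt{1-w}\,e^{2i\theta t}$ and $\sqrt{1-w}\,e^{-2i\theta t}$, respectively. His memory undergoes $R(-\varepsilon\pi t/2)$, and Eq.~\eqref{eq:phase} follows from Eq.~\eqref{eq:alice}.

The only other possible outcome is $\ket{2+u}$, with amplitudes $\sqrt w\,e^{-i\theta t}$ and $\sqrt w\,e^{i\theta t}$. His memory then undergoes $R(\varepsilon\pi t/4)$. The two angles add up to $\pi s+3\pi\varepsilon t/4$, and step 3 removes the second term.
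\end{proof}

\begin{theorem}
\label{thm:lower}
For the states in Eq.~\eqref{eq:sigma} and every $N$, there is an LOCC measurement that outputs $s_1\oplus\cdots\oplus s_N$ with probability $3/4$ on every input string. It uses one message from Alice to Bob and one reply, after which Alice knows the output. In particular,
\begin{equation}
 b_N^{\rm LOCC}\geq\frac12\quad\text{for all }N.
\end{equation}
If the parties share one ebit, they can find the parity with certainty.
\end{theorem}

\begin{proof}
Let $p=s_1\oplus\cdots\oplus s_N$. The parties process all $N$ samples with the same two memory qubits. Fix the indices $t,u$ of every sample and all the outcomes of steps 1 to 3. By Lemma \ref{lemma:phase}, the total action on the memories is proportional to $R(\Phi_A)\otimes R(\Phi_B)$, with $\Phi_A+\Phi_B\equiv\pi p$.

If the memories start in $(\ket{00}+\ket{11})/\sqrt2$, they end in $(\ket{00}+(-1)^p\ket{11})/\sqrt2$. Both parties measure $X$, and the product of their outcomes is $(-1)^p$.

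Without entanglement, each memory starts in $(\ket0+\ket1)/\sqrt2$. At the end, Bob chooses $X$ or $Y$ uniformly at random, and both parties measure this observable. Their guess for $(-1)^p$ is the product of the outcomes, with its sign reversed if $Y$ was chosen. The expectation of the guess is
\begin{align}
 &\frac12\left(\cos\Phi_A\cos\Phi_B-\sin\Phi_A\sin\Phi_B\right)\nonumber\\
 &\qquad=\frac12\cos(\Phi_A+\Phi_B)=\frac{(-1)^p}{2}.
\end{align}
The guess is thus correct with probability $3/4$.

Steps 1 to 3 are diagonal on the memories, so operations on different samples commute. Alice can therefore perform step 1 on all samples and send one message. Bob performs step 2 on all samples, measures his memory, and replies. Alice then completes the protocol.
\end{proof}

Bob could not implement his rotation alone, because exact programs for different gates must be orthogonal \cite{NC}, whereas $\ip{\beta_{0u}}{\beta_{1u}}\neq0$. His gate does fail, with probability $w$. However, every failure reveals $u$, which is what Alice needs to repair it.

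\section{Consequences for data hiding}
Theorems \ref{thm:upper} and \ref{thm:lower}, together with Eq.~\eqref{eq:mono}, give our main result.

\begin{corollary}
\label{cor:main}
There are orthogonal separable states on $\mathbb{C}^4\otimes\mathbb{C}^4$ and a constant $\delta>0$ such that, for every $N$,
\begin{equation}
 \frac12\leq b_N^{\rm LOCC}\leq b_N^{\rm SEP}\leq1-\delta.
\end{equation}
Hence Eq.~\eqref{eq:conj} is false for separable states, and so is its analogue for separable measurements.
\end{corollary}

In the language of interactive games, the referee sends only pure product states and keeps only classical data, yet the bias of the sum of $N$ independent games stays bounded away from zero. For XOR games with entangled players who do not communicate, in contrast, the bias of a sum is exactly the product of the biases \cite{CSUU}.

The improvement obtained by taking parities can also be made arbitrarily small.

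\begin{corollary}
Let $\delta$ be as in Corollary \ref{cor:main}. For every $\eta>0$, there is a pair of orthogonal separable states whose biases satisfy
\begin{equation}
 \frac12\leq b_1^{\rm LOCC}\leq1-\delta,\qquad b_N^{\rm LOCC}\geq b_1^{\rm LOCC}-\eta
\end{equation}
for all $N$. The dimension may depend on $\eta$.
\end{corollary}

\begin{proof}
For the pair in Eq.~\eqref{eq:sigma}, the sequence $b_n^{\rm LOCC}$ is nonincreasing. Choose $n$ so that $b_n^{\rm LOCC}$ is within $\eta$ of its limit. Take as the new pair the uniform mixtures of $\sigma_{s_1}\otimes\cdots\otimes\sigma_{s_n}$ over even and over odd strings. Half their difference is $\Delta^{\otimes n}$, so their $N$th bias is the $(nN)$th bias of the original pair.
\end{proof}

Finally, no other linear hash function repairs the construction. Any nonzero output bit of such a function is the parity of a known subset of the samples, so Theorem \ref{thm:lower} finds it with probability $3/4$. Moreover, one ebit per output bit suffices to find the whole hash value.

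\begin{corollary}
For the states in Eq.~\eqref{eq:sigma} and any $k\times N$ matrix $L$ over $F_2$, the value $L\mathbf{s}$, where $\mathbf{s}=(s_1,\dots,s_N)$, can be found with certainty by LOCC and $k$ ebits.
\end{corollary}

\begin{proof}
Start the memories in $2^{-k/2}\sum_{\mathbf{r}\in F_2^k}\ket{\mathbf{r}}\ket{\mathbf{r}}$. To process sample $j$, each party computes the bit $(\mathbf{r}^TL)_j$ in an ancilla, uses the ancilla as the memory qubit in steps 1 to 3, and uncomputes it. By Lemma \ref{lemma:phase}, the final state is
\[
 2^{-k/2}\sum_{\mathbf{r}}(-1)^{\mathbf{r}^TL\mathbf{s}}\ket{\mathbf{r}}\ket{\mathbf{r}}.
\]
Measuring $X$ on all memory qubits gives two strings whose sum is $L\mathbf{s}$.
\end{proof}

\section{Pairs for which the parity is hidden}
\label{sec:positive}
In this section, $\sigma_0$ and $\sigma_1$ are arbitrary orthogonal states with $\sigma_s^\Gamma\geq0$. Separable states satisfy the latter condition. Let $\Pi_s$ be the projector onto the support of $\sigma_s$, and put
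\[
 \Pi=\Pi_0+\Pi_1,\qquad \Pi^\perp=\mathbb{I}-\Pi,\qquad U=\Pi_0-\Pi_1.
\]
Define
\begin{equation}
 \nu=\min\left\{\|M^\Gamma\|_\infty:\ M=M^\dagger,\ M\Pi=U\right\},
\end{equation}
which is the value of a semidefinite program on a single copy.

\begin{theorem}
\label{thm:positive}
Let $\sigma_0,\sigma_1$ be orthogonal states with positive partial transpose. If $\nu>1$, there is a constant $\lambda>0$, depending on the pair, such that for all $N$,
\begin{equation}
\label{eq:decay}
 b_N^{\rm LOCC}\leq b_N^{\rm PPT}\leq e^{-\lambda N}.
\end{equation}
If $\sigma_0+\sigma_1$ has full rank, then $\nu>1$ is equivalent to $b_1^{\rm PPT}<1$.
\end{theorem}

\begin{proof}
We perturb $\Delta$ by a complex parameter, bound the resulting polynomial in two ways, and average the better bound over a circle.

The feasible operators $M$ are the sums of $U$ and a Hermitian operator supported on $\Pi^\perp$. The norm dual to $M\mapsto\|M^\Gamma\|_\infty$ is $W\mapsto\|W^\Gamma\|_1$. By the duality formula for the distance to a subspace, there is a Hermitian $W$ with
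\begin{equation}
 \Pi^\perp W\Pi^\perp=0,\quad\|W^\Gamma\|_1\leq1,\quad\tr(WU)=\nu.
\end{equation}
Fix a PPT measurement on $N$ copies and let $O=M_0-M_1$. Then $\|O\|_\infty\leq1$ and $\|O^\Gamma\|_\infty\leq1$. We must bound $f(0)$, where
\begin{equation}
 f(z)=\tr\left[O(\Delta+zW)^{\otimes N}\right],\qquad z\in\mathbb{C}.
\end{equation}

Since $\sigma_s^\Gamma\geq0$, we have $\|\Delta^\Gamma\|_1\leq1$. This gives the first bound,
\begin{equation}
\label{eq:first}
 |f(z)|\leq\|\Delta^\Gamma+zW^\Gamma\|_1^N\leq e^{N|z|}.
\end{equation}

For the second bound, put $\rho=(\sigma_0+\sigma_1)/2$, so that $\Delta=\rho^{1/2}U\rho^{1/2}$. With the inverse taken on the support, let
\[
 K=\left(\tfrac12\Pi W\Pi+\Pi^\perp W\Pi\right)\Delta^{-1}.
\]
Then $W=K\Delta+\Delta K^\dagger$ and $\tr[(K+K^\dagger)\rho]=\nu$. In particular, $h:=\tr(K\rho K^\dagger)$ is positive. We use the factorization
\begin{equation}
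 \Delta+zW=(\mathbb{I}+zK)\Delta(\mathbb{I}+zK^\dagger)-z^2K\Delta K^\dagger.
\end{equation}
Applying $\|FUG\|_1\leq(\|F\|_2^2+\|G\|_2^2)/2$ to both terms, we obtain
\begin{equation}
 \|\Delta+zW\|_1\leq1+\nu\re z+2h|z|^2.
\end{equation}
Therefore
\begin{equation}
\label{eq:second}
 |f(z)|\leq e^{N(\nu\re z+2h|z|^2)}.
\end{equation}

We may assume $f(0)\neq0$. By Jensen's formula, $\ln|f(0)|$ is at most the mean of $\ln|f|$ on the circle $|z|=r$. Eqs.~\eqref{eq:first} and \eqref{eq:second} give
\begin{align}
 \frac1N\ln|f(0)|&\leq2hr^2+\frac{r}{2\pi}\int_0^{2\pi}\min\{\nu\cos\phi,1\}\,d\phi\nonumber\\
 &=2hr^2-mr,
\end{align}
where
\begin{equation}
 m=\frac{1}{2\pi}\int_0^{2\pi}\max\{\nu\cos\phi-1,0\}\,d\phi.
\end{equation}
If $\nu>1$, then $m>0$. Choosing $r=m/(4h)$ proves Eq.~\eqref{eq:decay} with $\lambda=m^2/(8h)$.

If $\sigma_0+\sigma_1$ has full rank, then $\nu=\|U^\Gamma\|_\infty$, and the only measurement without error is $\{(\mathbb{I}+U)/2,(\mathbb{I}-U)/2\}$. It belongs to PPT if and only if $\nu\leq1$. The last assertion follows by compactness.
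\end{proof}

\begin{corollary}
\label{cor:qubits}
If $\sigma_0$ and $\sigma_1$ are separable states on $\mathbb{C}^2\otimes\mathbb{C}^2$ with $b_1^{\rm LOCC}<1$, then $b_N^{\rm LOCC}$ decreases exponentially in $N$.
\end{corollary}

The proof is given in Appendix \ref{app:qubits}.

\section{Conclusion and Discussion}
The XOR lemma for LOCC fails even for separable states. A bit encoded in the states of Eq.~\eqref{eq:sigma} cannot be read perfectly by any separable measurement, but the parity of arbitrarily many such bits can be read with probability $3/4$ by LOCC, and perfectly with one ebit. The mechanism differs from that of \cite{AK}: the samples supply no entanglement, and the parties instead combine them exactly in a memory of fixed size. The expected amplification does hold for separable two-qubit pairs, and for orthogonal separable pairs with a full-rank sum that are not perfectly distinguishable by PPT measurements.

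Our counterexample concerns the parity. It does not show that the entire string can be guessed with constant probability, so it does not decide the corresponding question for ensembles of product states. We have also not estimated the gap $\delta$, whose positivity was obtained by compactness.

Two restricted forms of Eq.~\eqref{eq:conj} are not settled by our results. First, the sum of our two states has rank at most $8$ in dimension $16$. For separable pairs with a full-rank sum, Theorem \ref{thm:positive} leaves only those that PPT measurements distinguish perfectly, such as pairs obtained by dividing an orthonormal product basis into two classes. Second, our single-copy bias is at least $1/2$. An XOR lemma might still hold for separable pairs whose LOCC bias is below a universal constant, and Corollary \ref{cor:main} shows that this constant would have to be less than $1$.

\appendix

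\section{Proof of Lemma \ref{lemma:ineq}}
\label{app:ineq}
Regard the four indices $tu$ as the vertices of a square, with $\bar t\bar u$ opposite to $tu$. Write $\ket{v_{tu}}=\ket{\alpha_{stu}}$ and $\kappa=\sqrt3/2$.

The inner product $\ip{v_{tu}}{\alpha_{\bar st'u'}}$ is nonzero exactly when $t'u'=\bar t\bar u$. Hence the vectors $\ket{v_{tu}}$ form a basis of $\mathcal{A}$, and the hypothesis of the lemma is equivalent to
\begin{equation}
\label{eq:span}
 \ket x\in{\rm span}\left\{\ket{v_{tu}}:\ g_{\bar t\bar u}=0\right\}.
\end{equation}
In particular, at least one entry of $g$ vanishes. A calculation on Alice's second qubit gives
\begin{equation}
\label{eq:J}
 \bra{v_{tu}}J\ket{v_{tu}}=(-1)^t\kappa,\qquad\bra{v_{tu}}J\ket{v_{\bar t\bar u}}=0,
\end{equation}
and we also have $|\ip{v_{tu}}{v_{\bar t\bar u}}|=1/2$. There are three cases.

{\it The support of $g$ lies in an edge.} Here $C(g)=0$ and $S(g)\leq\|g\|^2/2$. The claim follows from $\sqrt{2+\sqrt3}<2$.

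{\it The support consists of two opposite vertices.} Here $S(g)=0$ and $|C(g)|\leq\|g\|^2$, so it suffices to show $|\bra xJ\ket x|\leq1$. By Eq.~\eqref{eq:span}, $\ket x=a\ket{v_{tu}}+a'\ket{v_{\bar t\bar u}}$ for the other pair of opposite vertices. Using Eq.~\eqref{eq:J},
\begin{align}
 1&\geq|a|^2+|a'|^2-|a||a'|\nonumber\\
 &=\tfrac34(|a|-|a'|)^2+\tfrac14(|a|+|a'|)^2\nonumber\\
 &\geq\kappa\left||a|^2-|a'|^2\right|=|\bra xJ\ket x|.
\end{align}

{\it The support consists of a vertex $tu$ and its two neighbors.} By Eq.~\eqref{eq:span}, $\ket x$ equals $\ket{v_{tu}}$ up to a phase. Put $a=(-1)^tg_{t\bar u}$ and $a'=g_{\bar tu}$. Then
\begin{align}
 S(g)&=\re\left[g_{tu}^*(a+a')\right],\\
 \bra xJ\ket x\,C(g)&=2\kappa\re(a^*a').
\end{align}
The right-hand side of Eq.~\eqref{eq:ineq} therefore equals
\begin{equation}
 |g_{tu}|^2+\frac{1+\kappa}{2}|a+a'|^2+\frac{1-\kappa}{2}|a-a'|^2.
\end{equation}
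The first two terms sum to at least $\sqrt{2+2\kappa}\,|g_{tu}||a+a'|$, which is at least $\sqrt{2+\sqrt3}\,S(g)$. This proves the lemma.

\section{Separable states of two qubits}
\label{app:qubits}
We prove Corollary \ref{cor:qubits}. If the states are not orthogonal, then $b_N^{\rm LOCC}\leq\|\Delta\|_1^N$ with $\|\Delta\|_1<1$. Assume that they are orthogonal. Neither can have rank one, since it would then be a pure product state, and testing its two factors would distinguish the pair perfectly. Both states thus have rank two, and their sum has full rank. By Theorem \ref{thm:positive}, it remains to exclude $\nu\leq1$.

If $\nu\leq1$, then $\Pi_0$ has positive partial transpose and is therefore separable \cite{HHH}. The product vectors in its two-dimensional range are the zeros of a quadratic form, namely the determinant of the $2\times2$ coefficient matrix. If this form vanishes identically, any orthonormal basis of the range consists of product vectors. Otherwise there are at most two product vectors up to scale, and $\Pi_0$ is a positive combination of their projectors. Since $\Pi_0$ is itself a projector of rank two, these two vectors are orthogonal.

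In either case, after exchanging the parties if necessary,
\begin{equation}
 \Pi_0=\sum_{j=0}^1\ket{e_j}\bra{e_j}\otimes\ket{f_j}\bra{f_j}
\end{equation}
with unit vectors satisfying $\ip{e_0}{e_1}=0$. Alice measures in the basis $\{\ket{e_0},\ket{e_1}\}$, and Bob tests for the corresponding $\ket{f_j}$. This implements $\{\Pi_0,\Pi_1\}$ by LOCC and contradicts $b_1^{\rm LOCC}<1$.

\begin{thebibliography}{99}
\bibitem{Bennett} C. H. Bennett, D. P. DiVincenzo, C. A. Fuchs, T. Mor, E. Rains, P. W. Shor, J. A. Smolin, and W. K. Wootters, {\it Quantum nonlocality without entanglement}, Phys. Rev. A {\bf 59}, 1070 (1999).

\bibitem{TDL} B. M. Terhal, D. P. DiVincenzo, and D. W. Leung, {\it Hiding bits in Bell states}, Phys. Rev. Lett. {\bf 86}, 5807 (2001).

\bibitem{DLT} D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, {\it Quantum data hiding}, IEEE Trans. Inf. Theory {\bf 48}, 580 (2002).

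\bibitem{EW} T. Eggeling and R. F. Werner, {\it Hiding classical data in multipartite quantum states}, Phys. Rev. Lett. {\bf 89}, 097905 (2002).

\bibitem{Yao} A. C. Yao, {\it Theory and applications of trapdoor functions}, in Proc. 23rd FOCS (1982). See also O. Goldreich, N. Nisan, and A. Wigderson, {\it On Yao's XOR-lemma}, ECCC TR95-050.

\bibitem{HK1} D. Ha and J. S. Kim, {\it Quantum data-hiding scheme using orthogonal separable states}, arXiv:2502.18656.

\bibitem{HK2} D. Ha and J. S. Kim, {\it Quantum data hiding with two-qubit separable states}, arXiv:2512.15095.

\bibitem{ML} F. A. Mele and L. Lami, {\it Optimising quantum data hiding}, arXiv:2510.03538.

\bibitem{AK} S. Akibue and G. Kato, {\it Bipartite discrimination of independently prepared quantum states as a counterexample to a parallel repetition conjecture}, Phys. Rev. A {\bf 97}, 042309 (2018).

\bibitem{BHP} M. Ben-Or, A. Hassidim, and H. Pilpel, {\it Quantum multi prover interactive proofs with communicating provers}, in Proc. 49th FOCS (2008), arXiv:0806.3982.

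\bibitem{Koashi} M. Koashi, F. Takenaga, T. Yamamoto, and N. Imoto, {\it Quantum nonlocality without entanglement in a pair of qubits}, arXiv:0709.3196.

\bibitem{VMC} G. Vidal, L. Masanes, and J. I. Cirac, {\it Storing quantum dynamics in quantum states: A stochastic programmable gate}, Phys. Rev. Lett. {\bf 88}, 047905 (2002).

\bibitem{BWW} M. A. Ballester, S. Wehner, and A. Winter, {\it State discrimination with post-measurement information}, IEEE Trans. Inf. Theory {\bf 54}, 4183 (2008).

\bibitem{YDY} N. Yu, R. Duan, and M. Ying, {\it Four locally indistinguishable ququad-ququad orthogonal maximally entangled states}, Phys. Rev. Lett. {\bf 109}, 020506 (2012).

\bibitem{NC} M. A. Nielsen and I. L. Chuang, {\it Programmable quantum gate arrays}, Phys. Rev. Lett. {\bf 79}, 321 (1997).

\bibitem{CSUU} R. Cleve, W. Slofstra, F. Unger, and S. Upadhyay, {\it Perfect parallel repetition theorem for quantum XOR proof systems}, Comput. Complexity {\bf 17}, 282 (2008).

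\bibitem{HHH} M. Horodecki, P. Horodecki, and R. Horodecki, {\it Separability of mixed states: necessary and sufficient conditions}, Phys. Lett. A {\bf 223}, 1 (1996).
\end{thebibliography}

\end{document}
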